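# Minimax Limits of Hard Preference Sampling with a Linear Teacher

Claude

*Autonomous unpublished manuscript*

## Abstract

Hard Preference Sampling (HPS; Zou et al., 2025) trains on the best response to each prompt and one of its $N$ dispreferred responses, drawn with probability exponential in a teacher's reward. The trained model is meant to reject all $N$. We determine how well this can be done when the teacher is an exact, norm-bounded linear reward in dimension $d$.

Suppose the dispreferred response of rank $j$ trails the best by at least $\Delta_j\le 1/8$. For a target margin $0\le\rho<\Delta_1$, put $h_j=\min\{d,(\Delta_j^2-\rho^2)^{-1}\}$. If rank $j$ is sampled with probability $q_j$, the minimax probability that a norm-bounded linear model misses this margin after $m$ prompts is of order $\min\{1,\max_j h_j/(mq_j)\}$. The optimal sampler is therefore $q_j\propto h_j$. For $\rho\le\Delta_1/2$, no adaptive mining scheme with the same budget improves on it by more than a constant. We also find the minimax rate for arbitrary nonlinear selectors.

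Finally, at $\rho=0$, exponential sampling with $K$ optimally tuned temperatures loses a worst-case factor $\Theta_K\big(N^{1/K}(\log N)^{2/K-2}\big)$. With one temperature, HPS can need order $N$ times as many prompts as another sampler of the same cost, whatever loss it minimizes.

## 1 Introduction

Preference data for language models are often built by generating many responses to a prompt and scoring them with a reward model. A listwise loss uses every response and pays for a pass through the model on each. A pairwise loss, as in DPO (Rafailov et al., 2023), is cheaper but leaves most responses unexamined.

Zou et al. (2025) propose HPS as a compromise. It keeps the preferred response and samples one dispreferred response, or *negative*, with probability proportional to $e^{\gamma r_{\rm est}}$, where $r_{\rm est}$ is the teacher's reward. The rationale is that learning to reject hard negatives also teaches the model to reject easy ones. Their Theorems 2 and 3 connect the limit $\gamma\to\infty$ to the reward margin against all negatives.

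These statements concern a limiting objective. They leave open how many prompts are needed for the margin to hold on new prompts. They also leave open whether exponential weights are a good choice, and whether adaptive sampling would do better.

**Contributions.** We study these questions for an exact linear teacher and worst-case distributions of response lists (Assumption 1). Let $h_j$ be as in the abstract and let $H=\sum_j h_j$. The rates below are capped at one.

First, we find the minimax rate of every rank-based sampler for linear models, up to absolute constants, at every margin $\rho<\Delta_1$. With one negative per prompt the best rate is $H/m$, attained by an inverse-square law in the reward gap.

Second, we prove matching lower bounds for all adaptive algorithms. With $k$ negatives per prompt on average, the optimal rate for linear models is $(h_1+H/k)/m$ when $\rho\le\Delta_1/2$. For arbitrary rules that only have to select the best response, it is $\min\{d,h_1+H/k\}/m$.

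Third, we determine the worst-case price of exponential sampling at $\rho=0$, including its logarithmic factor, for every fixed number $K$ of temperatures. It is of order $N$ for $K=1$ and $\sqrt N/\log N$ for $K=2$. The lower bound uses dimension $d\ge N^3$ and applies to every loss and model class.

## 2 Related Work

Hard negatives are widely used in ranking and contrastive learning (Weston et al., 2011; Reddi et al., 2019). The exponential weights of HPS follow Robinson et al. (2021). Bamler and Mandt (2020) show that, in a nonparametric model, drawing negatives from the true label distribution maximizes a gradient signal-to-noise ratio. Our criterion is rejection of the whole list, which leads to a different sampler.

In preference learning, Zhu et al. (2023) and Theorem 1 of Zou et al. (2025) bound parameter error under noisy labels. Han et al. (2026) study which pairs to label and give design-dependent lower bounds on the RLHF optimality gap. Closest in motivation is the work of Pukdee et al. (2026), who identify a trade-off between margin and connectivity for best-versus-random and best-versus-worst pairs. We optimize over samplers in a setting where all scores are already known and the cost lies in evaluating responses.

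For a single pair, the rate $\min\{d,\Delta^{-2}\}/m$ is classical (Vapnik, 1998). See Hanneke and Kontorovich (2019, 2026) for refined results on the support vector machine. Our estimator uses margin rescaling (Taskar et al., 2003), and its analysis extends the leave-one-out argument to groups of constraints with unequal margins. Our lower bounds start from the rare-example method of Ehrenfeucht et al. (1989). The added difficulty is that the learner sees every score and chooses where to look.

Gaps between proper and improper learning are known in other models (Daniely and Shalev-Shwartz, 2014; Bousquet et al., 2020). Sums of inverse squared gaps and harmonic allocations also appear in best-arm identification (Audibert et al., 2010). There they come from observation noise, which is absent here.

## 3 Preliminaries

**Ranked Lists.** Let $N,d\ge2$. A prompt with $N+1$ responses is represented by a list $L=(\phi_0,\dots,\phi_N)$ of feature vectors in $\mathbb R^d$. A linear model assigns the reward $\langle\theta,\phi\rangle$. The teacher $\theta^*$ gives scores $s_j=\langle\theta^*,\phi_j\rangle$, and the list is ordered so that $s_0>s_1\ge\dots\ge s_N$. The order of tied negatives is part of the data. For $j\in[N]$, write
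$$z_j=\phi_0-\phi_j,\qquad g_j=s_0-s_j .$$

**Reading a Response.** An algorithm receives $m$ lists. It sees all scores and all preferred vectors $\phi_0$ for free. It obtains a vector $\phi_j$ with $j\ge1$ only by *reading* it, which models a pass through the network. It has no other access to the data, and its computation is unrestricted. It can simulate Bradley–Terry or Plackett–Luce labels from the scores, so our lower bounds also cover algorithms that use such labels.

**Samplers.** A *score-based* sampler reads a random set of ranks, independently for each list, from a law that depends only on that list's scores. We write $q_j(L)$ for the probability that rank $j$ is read. The sampler is *rank-based* if the law is the same for all lists. HPS with an exact teacher reads one rank from
$$q^\gamma_j(L)=\frac{e^{-\gamma g_j}}{\sum_{l=1}^N e^{-\gamma g_l}}.\tag{1}$$
We call $\gamma\in\mathbb R$ the temperature parameter, or simply the temperature.

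## 4 Methodology

**Task Definition.** On a new list, the preferred response should beat every negative. For $\|\theta\|\le1$ and $\rho\ge0$, define
$$\mathcal E_\rho(\theta)=\Pr_L\Big(\min_{j\in[N]}\langle\theta,z_j\rangle\le\rho\Big).$$
The minimum is the reward margin in Theorem 3 of Zou et al. (2025).

We also consider *selectors*. A selector is any rule that receives the $N+1$ vectors of a new list, without their order or scores, and picks one. Its error is the probability of not picking $\phi_0$. A linear model gives a selector with error at most $\mathcal E_0(\theta)$.

### 4.1 Motivation: Analysis of Exponential Sampling

**Easy Negatives Must Be Read.** The teacher may score a response poorly because of a feature that never occurs in hard negatives. A learner that reads only hard negatives cannot discover this feature. The limit in Theorem 2 of Zou et al. (2025) is stated for the negative that the *learner* scores highest, whereas (1) concentrates on the one that the *teacher* scores highest. These need not coincide.

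**One Temperature Covers a Limited Range of Gaps.** Consider one very hard negative, many intermediate ones and one easy one. A value of $\gamma$ small enough to reach the easy negative may be too small to separate the hard one from the crowd. Theorem 3 quantifies this conflict.

### 4.2 Inverse-Square Sampling

For a list with $g_1>\rho$, put
$$h_j(L)=\min\Big\{d,\frac1{g_j^2-\rho^2}\Big\},\qquad H(L)=\sum_j h_j(L).$$
*Inverse-square sampling* reads one negative, with $q_j(L)=h_j(L)/H(L)$.

For any sampler, let $S_i$ be the set of ranks read in list $i$. We fit the convex quadratic program
$$\hat\theta=\arg\min\big\{\|\theta\|^2:\ \langle\theta,z_{ij}\rangle\ge g_{ij}\ \text{ for all } i\in[m],\ j\in S_i\big\}.\tag{2}$$
The teacher is feasible, so $\|\hat\theta\|\le\|\theta^*\|$.

## 5 Theoretical Analysis

Fix a *gap profile* $0<\Delta_1\le\dots\le\Delta_N\le1/8$.

**Assumption 1.** **a)** Training and test lists are i.i.d., $\|\theta^*\|\le1$, and all feature vectors have norm at most $1$. **b)** Almost surely, $g_j\ge\Delta_j$ for all $j$.

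An *instance* is a teacher and a list distribution satisfying Assumption 1. The *risk* of an algorithm is the supremum of its expected error over instances. A list is *tight* if its scores are $(0,-\Delta_1,\dots,-\Delta_N)$. For $0\le\rho<\Delta_1$, set
$$h_j=\min\Big\{d,\frac1{\Delta_j^2-\rho^2}\Big\},\qquad H=\sum_{j=1}^N h_j .$$
Then $h_j(L)\le h_j$ and $H(L)\le H$. For selectors we always take $\rho=0$.

### 5.1 Reward Margin Analysis

**Theorem 1.** *Under Assumption 1, let $0\le\rho<\Delta_1$ and measure error by $\mathcal E_\rho$. Consider a score-based sampler whose reading probabilities on tight lists are $q_j$, and put $\Lambda=\max_j h_j/q_j\in(0,\infty]$.*

*a) Every estimator using this sampler has risk at least $\frac1{72}\min\{1,\Lambda/m\}$.*

*b) If the sampler is rank-based, estimator (2) has risk at most $9\Lambda/(m+1)$.*

*c) Every such sampler that reads one negative per list has $\Lambda\ge H$. Inverse-square sampling with (2) has risk at most $9H/(m+1)$.*

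The proof is in Appendix A. The theorem shows that a sampler is limited by the rank it neglects most relative to $h_j$. In particular, reading only the runner-up leaves risk at least $1/72$ for every $m$.

The target margin determines how hard the negatives should be. If $\Delta_1<\Delta_2$ and the dimension cap is inactive, the optimal weights concentrate on the runner-up as $\rho$ approaches $\Delta_1$.

There is also a sampler that needs only the ranks. Let $\ell_N=\sum_{j\le N}1/j$ and $q_j=1/(j\ell_N)$. Since $jh_j\le H$, it has $\Lambda\le\ell_NH$ for all profiles, margins and dimensions.

### 5.2 Sample Complexity of Adaptive Mining

We next allow an algorithm to choose its reads using everything it has seen, to revisit lists, and to divide its budget unevenly. This includes mining negatives with the current model.

**Theorem 2.** *Under Assumption 1, let $k\in[N]$ and consider all algorithms that make at most $km$ reads.*

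*a) For linear models with error $\mathcal E_\rho$ and $0\le\rho\le\Delta_1/2$, the minimax risk is*
$$\Theta\Big(\min\Big\{1,\ \frac{h_1+H/k}{m}\Big\}\Big).$$

*b) For arbitrary selectors, the minimax risk is*
$$\Theta\Big(\min\Big\{1,\ \frac dm,\ \frac{h_1+H/k}{m}\Big\}\Big).$$

*All implied constants are absolute.*

The proof is in Appendix B. For linear models and large $m$, order $H/h_1$ reads per prompt are necessary and sufficient to match training on complete lists.

For example, take $\rho=0$ and $d\ge\Delta_1^{-2}$. Evenly spaced gaps $\Delta_j=j\Delta_1$ give $H/h_1<\pi^2/6$, so one negative suffices. Gaps $\Delta_j=\sqrt j\,\Delta_1$ require order $\log N$ negatives, and equal gaps require order $N$. Part b) shows that nonlinear models cannot avoid these costs when $d\ge H$.

### 5.3 The Price of Exponential Sampling

Zou et al. (2025) step $\gamma$ through several values during training. To cover such schedules, we define a *$K$-temperature algorithm*. For each score vector $s$, it fixes in advance a set $\Gamma(s)$ of at most $K$ real numbers. On each list it chooses $\gamma\in\Gamma(s)$, possibly using earlier reads, and reads one negative drawn from (1). Its output is unrestricted. Put
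$$P_K=N^{1/K}(\ln N)^{2/K-2}.$$

**Theorem 3.** *Let $\rho=0$. For each $K\ge1$ there are $c_K,C_K>0$ such that the following hold under Assumption 1 for all sufficiently large $N$.*

*a) There is a gap profile such that, for all $d\ge N^3$ and all $m$, every $K$-temperature algorithm has risk at least $c_K\min\{1,P_KH/m\}$, even if it outputs an arbitrary selector.*

*b) For every profile and every $d$, some $K$-temperature algorithm using (2) has risk at most $C_KP_KH/m$.*

The proof is in Appendix C. On the profile in a), inverse-square sampling reaches a small error $\varepsilon$ with $O(H/\varepsilon)$ prompts. HPS with its best single temperature needs $\Omega(NH/\varepsilon)$, a bound that uniform sampling already attains. Changing the loss cannot remove this factor, while using more temperatures reduces it.

## 6 Conclusion

For a linear teacher, the weights $h_j$ determine how often each negative should be read. They give the rate of every rank-based sampler, the limit of adaptive mining at moderate margins, and the worst-case cost of the exponential weights in HPS.

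**Limitations.** The upper bounds assume exact linear scores. The lower bounds are worst-case over list distributions, and the responses within our hard lists are not i.i.d. We do not determine the adaptive rate for $\Delta_1/2<\rho<\Delta_1$. Theorem 3 is asymptotic in $N$, so it does not evaluate the particular schedule that Zou et al. use with 100 responses. We report no experiments.

## Appendix A. Reward Margin Analysis

Let $e_0,\dots,e_{d-1}$ be the standard basis. For a nonempty $A\subseteq[N]$, call an algorithm *$(A,T)$-limited* if, on every instance, its expected number of reads of tight lists at ranks in $A$ is at most $T$. We assume that no entry is read twice, and use the convention $1/0=\infty$.

### A.1 Upper Bound

**Lemma 1.** *If a score-based sampler satisfies $h_j(L)\le\Lambda q_j(L)$ almost surely for all $j$, then $\mathbb E\,\mathcal E_\rho(\hat\theta)\le9\Lambda/(m+1)$.*

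*Proof.* Draw $m+1$ lists and their read sets. Let $\theta$ solve (2) on all of them, and let $\theta^{-i}$ solve it without list $i$. By the KKT conditions,
$$\theta=\sum_i v_i,\qquad v_i=\sum_{j\in S_i}\alpha_{ij}z_{ij},$$
where $\alpha_{ij}\ge0$, and $\alpha_{ij}>0$ only if $\langle\theta,z_{ij}\rangle=g_{ij}$. By Carathéodory's theorem for cones, we may assume that at most $d$ coefficients are nonzero. Put $a_i=\sum_j\alpha_{ij}g_{ij}$. Then at most $d$ of the $a_i$ are nonzero, and
$$\sum_i a_i=\|\theta\|^2\le1 .$$

Let $J_i$ be the *smallest* rank $j$ with $\langle\theta^{-i},z_{ij}\rangle\le\rho$, if there is one. Call list $i$ *caught* if $J_i$ exists and belongs to $S_i$. We show that a caught list has a large $a_i$.

Fix a caught list. Write $J=J_i$, $\theta'=\theta^{-i}$ and $D=\|\theta-\theta'\|$. Since $\|z_{iJ}\|\le2$,
$$2D\ge\langle\theta-\theta',z_{iJ}\rangle\ge g_{iJ}-\rho>0.\tag{3}$$
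The vector $\theta$ is feasible for the program without list $i$, so $\langle\theta',\theta-\theta'\rangle\ge0$. For $l\ne i$, the vector $\theta'$ satisfies the constraints of list $l$, so $\langle v_l,\theta-\theta'\rangle\le0$. Hence
$$D^2\le\langle\theta,\theta-\theta'\rangle\le\sum_{j\in S_i}\alpha_{ij}\langle z_{ij},\theta-\theta'\rangle.\tag{4}$$

Whenever $\alpha_{ij}>0$, we claim that $\langle z_{ij},\theta-\theta'\rangle\le2Dg_{ij}/g_{iJ}$. For $j\ge J$, this follows from Cauchy–Schwarz and $g_{ij}\ge g_{iJ}$. For $j<J$, the minimality of $J$ and (3) give
$$\langle z_{ij},\theta-\theta'\rangle<g_{ij}-\rho\le\frac{g_{ij}}{g_{iJ}}(g_{iJ}-\rho)\le\frac{2Dg_{ij}}{g_{iJ}} .$$
Thus (4) yields $D^2\le2Da_i/g_{iJ}$. Using (3) again,
$$a_i\ge\frac{g_{iJ}(g_{iJ}-\rho)}4\ge\frac{g_{iJ}^2-\rho^2}8 .$$

In particular, at most $d$ lists are caught, and
$$\sum_{i\text{ caught}}\frac1{h_{J_i}(L_i)}\le\sum_{i\text{ caught}}\Big(\frac1d+8a_i\Big)\le9 .$$
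Given all the lists and the other read sets, $J_i$ is determined, and it is read with probability $q_{J_i}(L_i)$. So the expectation of the left side is at least
$$\Lambda^{-1}\sum_i\Pr(J_i\text{ exists})=\Lambda^{-1}(m+1)\,\mathbb E\,\mathcal E_\rho(\hat\theta).\qquad\square$$

### A.2 Lower Bound for One Rank

**Lemma 2.** *For $0\le\rho<\Delta_1$, every $(\{j\},T)$-limited algorithm that outputs $\|\hat\theta\|\le1$ has risk at least $\frac1{72}\min\{1,h_j/T\}$.*

*Proof.* Put
$$a=\max\{\rho/\Delta_j,\,1/2\},\qquad b=2(\Delta_j-a\rho),\qquad M=\lceil h_j/9\rceil\le d-1 .$$
For $\sigma\in\{\pm1\}^M$, let $\theta^*=ae_0+b\sum_{t=1}^M\sigma_te_t$.

We first check the norm. Let $X=(\Delta_j^2-\rho^2)^{-1}\ge64$. If $a=\rho/\Delta_j$, then $(1-a^2)/b^2=X/4$. Otherwise $\rho<\Delta_j/2$, so $(\Delta_j-\rho/2)^2\le\Delta_j^2-\rho^2$ and $(1-a^2)/b^2\ge3X/16$. Since $M\le X/9+1\le3X/16$, both cases give $\|\theta^*\|\le1$.

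The blank list has $\phi_0=0$ and $\phi_l=-(\Delta_l/a)e_0$. The list of type $t$ is the same except that
$$\phi_j=-\rho e_0-\sigma_te_t/2 .$$
All these lists are tight, and their vectors lie in the unit ball. Give each type probability $p=\min\{1/M,1/(2T)\}$, and give the remaining probability to the blank list.

An unread vector at rank $j$ is independent of everything observed so far. Each read at that rank therefore finds type $t$ with conditional probability $p$. So type $t$ is never found with probability at least $1-pT\ge1/2$.

Fix the types of the training lists and the algorithm's randomness. If type $t$ is never found, flipping $\sigma_t$ leaves the run unchanged. For uniform $\sigma$, it follows that $\Pr(\sigma_t\hat\theta_t\le0)\ge1/4$. On this event, the list of type $t$ has
$$\langle\hat\theta,z_j\rangle=\rho\hat\theta_0+\sigma_t\hat\theta_t/2\le\rho .$$
The expected error, averaged over $\sigma$, is thus at least $Mp/4\ge\frac1{72}\min\{1,h_j/T\}$. $\square$

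### A.3 Proof of Theorem 1

The sampler is $(\{j\},mq_j)$-limited for every $j$, so Lemma 2 gives a). Lemma 1 and $h_j(L)\le h_j$ give b). If $\sum_jq_j=1$, summing $h_j\le\Lambda q_j$ gives $H\le\Lambda$. Inverse-square sampling has $h_j(L)/q_j(L)=H(L)\le H$, so Lemma 1 completes c). $\square$

## Appendix B. Adaptive Mining

### B.1 Lower Bound for a Set of Ranks

An adaptive algorithm could locate the single informative rank in Lemma 2. We therefore hide independent features at random ranks. A selector could also refuse every unfamiliar response. To rule this out, we add lists in which an unfamiliar response is the best one.

**Lemma 3.** *Let $\rho=0$ and $H_A=\sum_{j\in A}h_j$. An $(A,T)$-limited algorithm has risk at least $\frac1{6400}\min\{1,H_A/T\}$ if it outputs a linear model. It has risk at least $\frac1{6400}\min\{1,H_A/T,d/m\}$ if it outputs a selector.*

*Proof.* Let $M=d-1$. Take $\varepsilon=\min\{1,H_A/(8T)\}$ in the linear case, and $\varepsilon=\min\{1,H_A/(8T),M/m\}$ in the selector case. For $j\in A$, set
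$$w_j=\frac{h_j}{H_A},\qquad p_j=\frac\varepsilon{h_j},\qquad\pi_j=\frac{w_jh_j}{100M},\qquad\beta=\frac\varepsilon{100M}.$$
Since $2\le h_j\le d$, we have $p_j\le1/2$ and $\sum_j\pi_j\le0.02$. Also $\pi_jp_j=\beta w_j$.

**Construction.** Set $\theta^*_0=1/2$. The blank list $L_0$ has $\phi_0=0$ and $\phi_l=-2\Delta_le_0$. For $t\in[M]$, $j\in A$ and $\sigma=\pm1$, let $U(t,j,\sigma)$ be the collection obtained from $L_0$ by replacing $\phi_j$ with
$$\psi(t,j,\sigma)=2\Delta_je_0+\sigma e_t/2 .$$
All these vectors lie in the unit ball. Independently for each $t\in[M]$, draw a label as follows.

- With probability $\pi_j/2$, the label is $(j,\sigma)$. Set $\theta^*_t=-4\sigma\Delta_j$, and give $U(t,j,\sigma)$ mass $p_j$. The score of $\psi$ is $-\Delta_j$. Keeping $\psi$ at rank $j$ gives a tight list that differs from $L_0$ only at that rank.
- Otherwise the label is $\varnothing$, and $\theta_t^*=0$. In the linear case, add no lists. In the selector case, give every $U(t,j,\sigma)$ mass $\beta w_j/2$. Now $\psi$ has score $\Delta_j$ and is the preferred response. After sorting, the $l$-th gap is $\Delta_j+\Delta_{l-1}$ for $l\le j$, where $\Delta_0=0$, and $\Delta_j+\Delta_l$ for $l>j$. Both are at least $\Delta_l$.

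The remaining mass goes to $L_0$.

**Validity.** Let $\mu_t$ be the mass assigned by coordinate $t$. Always $\mu_t\le1/2$ and $(\theta_t^*)^2\le1/4$. Moreover, since $h_j\Delta_j^2\le1$,
$$\mathbb E\mu_t\le2\beta\le\frac{0.02}M,\qquad\mathbb E(\theta_t^*)^2=16\sum_j\pi_j\Delta_j^2\le\frac{0.16}M .$$
Let $V_t$ be the event that both $\sum_{t'}\mu_{t'}$ and $\sum_{t'}(\theta^*_{t'})^2$ are at most $1/2$, where $t'$ ranges over $[M]\setminus\{t\}$. Markov's inequality gives $\Pr(V_t)\ge1-0.04-0.32>1/2$.

On $V_t$, every value of the label of $t$ defines a valid instance. For valid labels, let $R_t$ be the expected error contributed by test lists of the form $U(t,\cdot,\cdot)$. The risk is at least $\sum_t\mathbb E[\mathbf 1_{V_t}R_t]$.

**A reference instance.** Fix $t$, and fix the other labels so that $V_t$ holds. Let $Q$ be the instance in which $\theta^*_t=0$ and coordinate $t$ contributes no lists. Then $Q(L_0)\ge1/2$. Let $T_j$ be the expected number of reads of blank lists at rank $j$ under $Q$. By assumption, $\sum_{j\in A}T_j\le T$.

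To generate a sample under the label $(j,\sigma)$, first draw a sample from $Q$. Then replace each blank list by $U(t,j,\sigma)$, independently with probability $p_j/Q(L_0)\le2p_j$. Run the algorithm on both samples with the same randomness.

The two runs agree unless the run on $Q$ reads rank $j$ of a replaced list. The replacements are independent of that run given its sample. The outputs therefore differ with probability at most $2p_jT_j$, and
$$\sum_{j\in A}w_j\cdot2p_jT_j\le\frac{2\varepsilon T}{H_A}\le\frac14.\tag{5}$$

Define $f(j,\sigma)$ from the output trained on $Q$. In the linear case, it is the probability that the output fails to score $0$ strictly above all other vectors of $U(t,j,\sigma)$. In the selector case, it is the probability that the output picks $\psi$ from $U(t,j,\sigma)$. Put $F=\sum_{j,\sigma}w_jf(j,\sigma)/2$.

These events are errors under the label $(j,\sigma)$. By (5), the nonempty labels contribute at least
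$$\sum_{j,\sigma}\frac{\pi_j}2\,p_j\big(f(j,\sigma)-2p_jT_j\big)_+\ \ge\ \beta\,(F-1/4)_+\tag{6}$$
to the average of $R_t$ over the label of $t$.

**Linear case.** If $\hat\theta_0\le0$, a vector $-2\Delta_le_0$ with $l\ne j$ has nonnegative score. Such an $l$ exists because $N\ge2$. If $\hat\theta_0>0$, at least one of $\psi(t,j,\pm1)$ has positive score. Hence $f(j,1)+f(j,-1)\ge1$. So $F\ge1/2$, and (6) is at least $\beta/4$.

**Selector case.** Under the label $\varnothing$, the training sample is within total variation $m\beta\le0.01$ of a sample from $Q$. The selector receives the same unordered collection $U(t,j,\sigma)$ as before, but now it errs unless it picks $\psi$. This label therefore contributes at least $0.98\,\beta\,(0.99-F)_+$. Together with (6), the total is at least $0.98\cdot0.74\,\beta>\beta/4$.

In both cases the risk is at least $M\cdot\frac12\cdot\frac\beta4=\varepsilon/800$. The lemma follows, using $M\ge d/2$. $\square$

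### B.2 Proof of Theorem 2

For $\rho\le\Delta_1/2$, each $h_j$ is within a factor $4/3$ of its value at $\rho=0$, and $\mathcal E_\rho\ge\mathcal E_0$. It therefore suffices to prove the lower bounds at $\rho=0$. An algorithm with $km$ reads is both $([N],km)$-limited and $(\{1\},m)$-limited. Applying Lemma 3 twice and taking the larger bound proves both lower bounds.

For the upper bounds, take $q_j(L)=\min\{1,kh_j(L)/H(L)\}$. To realize these probabilities, place half-open intervals of lengths $q_j(L)$ end to end. Read the ranks whose intervals meet $\xi+\mathbb Z$, where $\xi$ is uniform on $[0,1)$. At most $k$ ranks are read, and $h_j(L)/q_j(L)\le\max\{h_1,H/k\}$. Lemma 1 gives risk at most $9(h_1+H/k)/(m+1)$.

It remains to attain $d/m$ with a selector. We use the closure algorithm for subspaces (cf. Helmbold et al., 1990). Let $W$ be the span of the $m$ preferred vectors. Their scores determine the teacher's reward on $W$. On a new list, pick the vector of highest reward among those in $W$, or any vector if there are none.

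This choice is correct whenever $\phi_0\in W$. Among $m+1$ vectors in $\mathbb R^d$, at most $d$ lie outside the span of the others. By exchangeability, the risk is at most $d/(m+1)$. $\square$

## Appendix C. Exponential Sampling

### C.1 Proof of Theorem 3 a)

**The profile.** Let $\ell=\ln N$, and define $a,R,u>0$ by
$$R=6a\ell,\qquad a^2R^{2K-2}=N/4,\qquad u=\frac1{8R^K}.$$
Then $a^2\ge P_K/36$. For large $N$ we also have $1\le a^2\le N/4$. The profile consists of:

- one *target* with gap $uR^i$, for each $i=0,\dots,K$;
- a *crowd* of $\lceil a^2R^{2i}\rceil$ negatives with gap $uaR^i$, for each $i=0,\dots,K-1$;
- further negatives with gap $1/8$, bringing the total to $N$.

The first two groups contain at most $2K+1+N/2\le N$ negatives, so the construction is possible.

We have $R^{2K}=9N\ell^2$, so $u^{-2}=576N\ell^2\le d$ for large $N$. Hence $h_j=\Delta_j^{-2}$ for all $j$. Summing over the three groups gives
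$$u^2H\le2+2K+N/R^{2K}\le2K+3.\tag{7}$$

**A temperature serves at most one target.** Say that $\gamma$ *serves* target $i$ if, on a tight list, (1) reads that target with probability greater than
$$\tau_i=\frac e{a^2R^{2i}} .$$
Note that $\tau_i\ge4e/(9N^2\ell^2)\ge N^{-3}$. Put $x=\gamma u$.

Suppose that $i<K$ and $x\le1/(aR^i)$. The weight of each member of crowd $i$, divided by the weight of target $i$, is
$$e^{-x(a-1)R^i}\ge e^{-1}.$$
This also holds for negative $x$. So target $i$ has probability at most $\tau_i$.

Suppose instead that $i>0$ and $x>1/(aR^{i-1})$. Comparing with target $0$, the probability of target $i$ is at most
$$e^{-x(R^i-1)}\le e^{-xR^i/2}\le e^{-R/(2a)}=N^{-3}\le\tau_i .$$

Serving target $i$ therefore requires
$$\frac1{aR^i}<x\le\frac1{aR^{i-1}},$$
with the upper limit omitted for $i=0$ and the lower limit omitted for $i=K$. These $K+1$ intervals are disjoint.

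**The lower bound.** All tight lists have the same score vector, so the algorithm uses at most $K$ temperatures on them. Some target $i$, at some rank $j$, is served by none of these. The algorithm is then $(\{j\},m\tau_i)$-limited. By (7),
$$\frac{h_j}{\tau_i}=\frac{a^2}{eu^2}\ge\frac{P_KH}{36e(2K+3)} .$$
Also $h_j/\tau_i\le144N^2\ell^2\le d$ for large $N$, so the term $d/m$ in Lemma 3 is inactive. That lemma gives the claim. $\square$

### C.2 Proof of Theorem 3 b)

Let $P=4K^2P_K$ and $B=\sqrt P\ln P$. For large $N$ we have $P\ge e$ and $\ln P\ge(\ln N)/(2K)$. Hence
$$PB^{2K-2}=P^K(\ln P)^{2K-2}\ge N.\tag{8}$$

Fix a list $L$, and put
$$\delta_j=h_j(L)^{-1/2}=\max\{g_j,d^{-1/2}\},\qquad w_j=h_j(L)/H(L).$$
Let $\gamma>0$. The inequality $e^{-y}\le\min\{1,y^{-2}\}$ for $y>0$ gives $e^{-\gamma g_l}\le h_l(L)/\min\{\gamma^2,d\}$. We sum this over $l$ to bound the denominator of (1). Since $g_j\le\delta_j$ and $d\delta_j^2\ge1$, we obtain
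$$q_j^\gamma(L)\ge w_j\min\{(\gamma\delta_j)^2,1\}\,e^{-\gamma\delta_j}.$$
In particular, $q_j^\gamma(L)\ge w_j/(eP)$ whenever $P^{-1/2}\le\gamma\delta_j\le\ln P$.

Use the temperatures
$$\gamma_0=0,\qquad\gamma_i=\frac1{\sqrt P\,\delta_1B^{i-1}}\quad(1\le i\le K-1),$$
which depend on the list only through its scores. If $\delta_1B^{i-1}\le\delta_j\le\delta_1B^i$ for some $1\le i\le K-1$, then $q_j^{\gamma_i}(L)\ge w_j/(eP)$. Otherwise $\delta_j\ge\delta_1B^{K-1}$. In that case (8) gives $w_j\le B^{-(2K-2)}\le P/N$, so $q_j^{0}(L)=1/N\ge w_j/P$.

Choosing one of the $K$ temperatures uniformly gives a score-based sampler with $h_j(L)/q_j(L)\le eKPH$ for every $j$. By Lemma 1, its risk is at most $36eK^3P_KH/(m+1)$. $\square$
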